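\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\tS}{\widetilde{\mathcal S}}
\newcommand{\tB}{\widetilde B}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title[From Schr\"odinger to heat controllability]{From Schr\"odinger to heat controllability: the optimal log log condition on the cost of fast controls}
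\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Schr\"odinger and heat equations associated with a nonnegative self-adjoint operator $A$ and with the same control operator, whose adjoint is bounded on the domain of a power of $A$. We prove that the heat equation is null-controllable in any time if the Schr\"odinger control cost $K_S$ satisfies $\int_0^1 \ln^+\ln^+ K_S(T)\,dT<\infty$. We also bound the time needed to control the heat equation at a given cost, with the optimal universal constant $1/\pi$. Every nonincreasing majorant $K(T)\ge e^{1/T}$ which violates the condition admits a one-dimensional counterexample. The first application is an optimal resolvent test for null-controllability. The second concerns $\partial_t+\Phi(\sqrt{-\Delta})$ on a compact manifold, for regular analytic convex symbols $\Phi$ of order one with $1/\Phi$ integrable at infinity. We find the exact asymptotics of the double logarithm of the cost when the geometric control time is twice the largest distance to the control region.
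\end{abstract}

\maketitle

\noindent {\bf Key words.} control cost, Schr\"odinger equation, heat equation, Levinson condition, resolvent test, fractional diffusion.

\noindent {\bf AMS subject classification.} 93B05, 93B07, 93C20, 35R11.

\tableofcontents

\section{Introduction}

This paper compares the cost of fast controls for a Schr\"odinger equation and a heat equation which are built on the same operator and controlled in the same way. Let $\mH\ne\{0\}$ and $\mU$ be complex Hilbert spaces, let $A$ be a nonnegative self-adjoint operator on $\mH$, and let $B:\cD(A^m)\to\mU$ be bounded for some integer $m\ge0$. These are standing assumptions. The two control systems are
\be\label{sys-S}
i\partial_t y-Ay=B^*u \mbox{ in } (0,T),\qquad y(0)=y_0,
\ee
and
\be\label{sys-H}
\partial_t y+Ay=B^*u \mbox{ in } (0,T),\qquad y(0)=y_0,
\ee
with $y_0\in\mH$ and $u\in L^2(0,T;\mU)$. We do not assume admissibility, so the solutions take their values in the dual of $\cD(A^m)$.

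We use the dual formulation of the costs. For $x\in\cD:=\bigcap_k\cD(A^k)$, set
$$
\cS_T(x)=\|Be^{itA}x\|_{L^2(0,T;\mU)}\quad\mbox{ and }\quad \cH_T(x)=\|Be^{-tA}x\|_{L^2(0,T;\mU)}.
$$
Let $K_S(T)$ and $K_H(T)$ be the best constants, possibly infinite, in
$$
\|x\|\le K_S(T)\,\cS_T(x)\quad\mbox{ and }\quad \|e^{-TA}x\|\le K_H(T)\,\cH_T(x)\quad\mbox{ for } x\in\cD .
$$
They are the costs of steering the unit ball of $\mH$ to zero in time $T$ in \eqref{sys-S} and \eqref{sys-H}. Both are nonincreasing in $T$. The times needed for a control of cost $e^r$ are
$$
T_S(r)=\inf\{T>0;\ K_S(T)\le e^r\}\quad\mbox{ and }\quad T_H(r)=\inf\{T>0;\ K_H(T)\le e^r\}.
$$

The model example is the boundary control system given by
\be\label{model}
\mH=L^2(0,1),\qquad A\varphi_n=\lambda_n\varphi_n \mbox{ with } \varphi_n=\sqrt2\sin(n\pi\,\cdot),\qquad Bx=x'(1).
\ee
The choice $\lambda_n=(n\pi)^{2s}$ gives $A=(-\Delta)^s$. For $1/2<s<1$, Lissy \cite{Lissy15,Lissy17} and Nguyen \cite{Nguyen} showed that $\ln K_S(T)$ and $\ln K_H(T)$ are both of order $T^{-1/(2s-1)}$, by studying a moment problem for each equation. Behind this agreement of the exponents lies an inequality which holds for every pair $(A,B)$. This is our main result.

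\begin{theorem}\label{thm-main} The following assertions hold.
\begin{itemize}
\item[a)] Assume that
\be\label{loglog}
\int_0^1\ln^+\ln^+K_S(T)\,dT<+\infty .
\ee
Then the heat system \eqref{sys-H} is null-controllable in every time $T>0$. Moreover, for every $\eps>0$ there exists $C>0$ such that, for large $r$,
\be\label{transfer}
T_H(Cr)\le\frac{1+\eps}{\pi}\int_r^\infty T_S(\rho)\,\frac{d\rho}{\rho}.
\ee
\item[b)] Assume only that $K_S(T_0)<+\infty$ for some $T_0>0$. For every $0<\kappa<\pi/T_0$ there exists $C>0$ such that
\be\label{double-exp}
\|e^{-TA}x\|\le C\Big(\cH_T(x)+\exp(-e^{\kappa T})\|x\|\Big)\quad\mbox{ for } T>0,\ x\in\cD .
\ee
\end{itemize}
\end{theorem}

The integrals in \eqref{loglog} and \eqref{transfer} are linked by Fubini's theorem:
\be\label{fubini}
\int_r^\infty T_S(\rho)\,\frac{d\rho}{\rho}=\int_0^\infty\ln^+\frac{\ln^+K_S(T)}{r}\,dT .
\ee
Hence \eqref{loglog} holds if and only if this quantity is finite for large $r$. By \eqref{transfer}, for every $\tau>0$,
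$$
\ln^+ K_S(T)=O(T^{-\tau})\quad\Longrightarrow\quad \ln^+ K_H(T)=O(T^{-\tau})\qquad\mbox{ as } T\to0 .
$$
In particular, the upper bound for the fractional heat equation in \cite{Nguyen} is a consequence of the one for the fractional Schr\"odinger equation. Condition \eqref{loglog} allows much larger costs, such as $\exp(\exp(T^{-a}))$ with $a<1$. By duality, part $b)$ says that controls of bounded norm bring the unit ball within distance $C\exp(-e^{\kappa T})$ of zero at time $T$.

The condition, the constant $1/\pi$, and the rate $\pi/T_0$ are all optimal, already in the class \eqref{model}.

\begin{theorem}\label{thm-opt} The following assertions hold.
\begin{itemize}
\item[a)] Let $K:(0,1]\to\mR$ be nonincreasing, with $K(T)\ge e^{1/T}$ and $\int_0^1\ln\ln K(T)\,dT=+\infty$. There exists a system \eqref{model} such that $K_S(T)\le K(T)$ for small $T$, and $K_H(T)=+\infty$ for all $T>0$.
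\item[b)] Let $\theta:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\sup_r\theta(r)/\theta(2r)<+\infty$ and $\int_1^\infty\theta(\rho)\,d\rho/\rho<+\infty$. For every $\eps>0$, there exist a system \eqref{model} and $C>0$ such that, for large $r$,
$$
T_S(r)\le\theta(r)\quad\mbox{ and }\quad T_H(r)\ge\frac{1-\eps}{\pi}\int_{Cr}^\infty\theta(\rho)\,\frac{d\rho}{\rho}.
$$
\item[c)] For \eqref{model} with $\lambda_n=n\pi$, one has $K_S(2)<+\infty$, and \eqref{double-exp} fails for every $\kappa>\pi/2$ and every $C$.
\end{itemize}
\end{theorem}

Part $b)$ with $\theta(r)=(1+\ln r)^{-2}$ shows that $1/\pi$ cannot be lowered in \eqref{transfer}.

The first application is a test for null-controllability in the frequency domain.

\begin{theorem}\label{thm-res} Let $M:[0,\infty)\to(0,\infty)$ be nonincreasing. Consider the condition that, for some $C>0$ and some integer $k\ge0$,
\be\label{hautus}
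\|x\|^2\le M(\lambda)^2\|(A-\lambda)x\|^2+C(1+|\lambda|)^{2k}\|Bx\|^2\quad\mbox{ for }\lambda\ge0,\ x\in\cD .
\ee
\begin{itemize}
\item[a)] If $\int_1^\infty M(\lambda)\,d\lambda/\lambda<+\infty$, then \eqref{hautus} implies that $K_H(T)<+\infty$ for all $T>0$.
\item[b)] If this integral diverges and $M(\lambda)\ge(1+\lambda)^{-1/2}$, there exists a pair $(A,B)$ which satisfies \eqref{hautus} with $k=0$ and has $K_H(T)=+\infty$ for all $T>0$.
\end{itemize}
\end{theorem}

The second application describes the critical order $s=1/2$ in any dimension. Let $\Omega$ be a smooth compact connected Riemannian manifold. Set $P=\sqrt{-\Delta}$, with the Dirichlet condition if $\Omega$ has a boundary. Let $\omega\subset\Omega$ be open, nonempty, and not dense, and take
$$
\mH=\mU=L^2(\Omega),\qquad A=\Phi(P),\qquad B=\one_\omega .
$$
Here $\Phi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing. We assume that it extends holomorphically, without zeros, to a set $\{|\xi|>\xi_*,\ |\arg\xi|<\vartheta\}$ with $\pi/2<\vartheta<\pi$, and that in this set
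\be\label{symbol}
\lim_{|\xi|\to\infty}\xi\Phi'(\xi)/\Phi(\xi)=\alpha\quad\mbox{ for some }\alpha>0.
\ee
Let $L=\max_{\Omega}\operatorname{dist}(\cdot,\omega)$. Let $T_\omega$ be the infimum of the times $T_0$ such that, for some $K_0$,
\be\label{half-wave}
\|x\|\le K_0\|\one_\omega e^{itP}x\|_{L^2((0,T_0)\times\Omega)}\quad\mbox{ for } x\in L^2(\Omega).
\ee
When $\Omega$ has no boundary and every geodesic segment of length $\ell$ meets $\omega$, one has $T_\omega\le\ell$ by \cite{RT74,BLR92}.

\begin{theorem}\label{thm-man} In this setting, the following assertions hold.
\begin{itemize}
\item[a)] If $\int_1^\infty d\xi/\Phi(\xi)<+\infty$, then $K_H(T)<+\infty$ for all $T>0$. Otherwise, $K_H(T)=+\infty$ for all $T>0$.
\item[b)] Assume that $\alpha=1$, that $\Phi$ is convex near infinity, that $I(r):=\int_r^\infty d\xi/\Phi(\xi)$ is finite, and that $T_\omega<+\infty$. Then
$$
\frac{2L}{\pi}\le\liminf_{r\to\infty}\frac{T_H(r)}{I(r)}\le\limsup_{r\to\infty}\frac{T_H(r)}{I(r)}\le\frac{T_\omega}{\pi}.
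$$
\end{itemize}
\end{theorem}

The two bounds agree when $T_\omega=2L$. This is the case if $\omega$ is the complement of an embedded closed ball of radius $L$ in a flat torus of any dimension. For example, let $\Phi(\xi)=\xi\ln^a(e+\xi)$ with $a\ge0$. Null-controllability holds exactly when $a>1$, and if moreover $T_\omega=2L$, then
$$
\ln\ln K_H(T)\sim\left(\frac{2L}{\pi(a-1)T}\right)^{\frac1{a-1}}\quad\mbox{ as } T\to0 .
$$

It has been known since Russell \cite{Russell73} that the controllability of the wave equation implies that of the heat equation. The transmutation method of Miller \cite{Miller05,Miller06} carries cost estimates from the wave equation to both \eqref{sys-S} and \eqref{sys-H}. The work closest to ours is that of Duyckaerts and Miller \cite{DM12}. They showed, with the harmonic oscillator, that the controllability of \eqref{sys-S} in some time does not imply the null-controllability of \eqref{sys-H}. They also proved that null-controllability follows from a resolvent condition which is stronger, by explicit logarithmic factors, than the one for the unitary group. Theorem \ref{thm-res} gives the exact threshold for conditions of this type and needs no admissibility of $B$. Theorem \ref{thm-main} starts from a different hypothesis. Even for bounded $B$, the usual passage from observability in time $T$ to a resolvent inequality yields a coefficient $M$ of order $T^{3/2}K_S(T)$, which is large for the costs considered here. To our knowledge, neither the criterion \eqref{loglog} nor the inequality \eqref{transfer} has appeared before.

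For scalar controls of the one-dimensional fractional heat equation, the threshold $s=1/2$ was derived from M\"untz's theorem by Micu and Zuazua \cite{MZ06}. For internal controls, the positive results come from the method of Lebeau and Robbiano \cite{LR95}. See \cite{Miller10} for powers, \cite{DM12} for logarithmic symbols, and \cite{LogH} for a recent abstract criterion. The positive half of part $a)$ of Theorem \ref{thm-man} is a routine instance of this method. Negative results are due to Koenig, for $s<1/2$ on flat spaces and for $s=1/2$ in one dimension \cite{Koenig17,Koenig20} (see also \cite{HK25}), and to Alphonse and Koenig \cite{AK} for symbols which are $o(\xi)$ on $\mR^n$. Part $a)$ covers the gap between these two ranges for the symbols \eqref{symbol}. It includes the half-heat equation on a general compact manifold, a case left open in \cite{Koenig20}.

For $s=1$, the distance $L$ enters the lower bound of Miller \cite{Miller04} (see also \cite{BHT}), but it does not determine the cost in general, as Laurent and L\'eautaud showed \cite{LL21}. In one dimension, the constant of Dard\'e and Ervedoza \cite{DE19} was recently proved optimal by Lissy; see the account in \cite{Glass}. Our results say nothing about such constants for $s>1/2$, since the factor $C$ in \eqref{transfer} then affects the leading term. We also do not determine the limit in part $b)$ of Theorem \ref{thm-man} when $T_\omega>2L$.

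The proof of Theorem \ref{thm-main} uses the subharmonic function $\ln\|Be^{-zA}x\|$. The heat observation bounds it from above on the real axis. The Schr\"odinger inequality bounds its maximum on each vertical segment from below. The maximum principle in a rectangle shows that the two facts are compatible only if $\ln\|e^{-tA}x\|$ decays exponentially while it is large, at any rate below $\pi/T_0$. We then iterate this estimate on shorter and shorter intervals. Iterations of this kind go back to \cite{LR95,Miller10}, and were combined with analyticity in time by Wang and Zhang \cite{WZ17} for measurable sets of times. Condition \eqref{loglog} is the one in Levinson's theorem on normal families \cite{Levinson}, and it arises here much as in Domar's proof of that theorem \cite{Domar}. The other proofs use the averaging device of Haraux \cite{Haraux}, the Fourier transform argument of Burq and Zworski \cite{BZ04} and Miller \cite{Miller05}, and the finite speed of propagation in the manner of Cheeger, Gromov, and Taylor \cite{CGT}.

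Theorem \ref{thm-main} is proved in Section \ref{sec-main} and Theorem \ref{thm-opt} in Section \ref{sec-opt}. Sections \ref{sec-res} and \ref{sec-man} contain the proofs of Theorems \ref{thm-res} and \ref{thm-man}.

\section{Upper bound on the cost of fast controls for the heat equation}\label{sec-main}

\subsection{Preliminaries}

Both parts of Theorem \ref{thm-main} are derived from the next lemma.

\begin{lemma}\label{lem-key} Let $0<\eps<1/2$. There exists $C_1\ge1$, depending only on $\eps$, $m$, and the norm of $B$, with the following property. Assume that $K_S(T_0)<+\infty$ and set $\kappa=(1-\eps)\pi/T_0$. If $T>0$, $x\in\cD$, and $\cH_T(x)\le1$, then
$$
\ln^+\|e^{-TA}x\|\le C_1\big(1+\ln^+K_S(T_0)+|\ln T_0|\big)+C_1e^{-\kappa T}\ln^+\|x\| .
$$
\end{lemma}

\begin{proof} The function $\phi(t)=\ln^+\|e^{-tA}x\|$ is continuous and nonincreasing, and we may assume that $\phi(0)>0$. Define $q,\mu_0,\delta,\ell,T'$ by
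$$
q=\cos\frac{\eps\pi}2,\qquad \mu_0=\frac2{1-\sqrt q},\qquad e^{2\kappa\delta}=q^{-1/2},\qquad e^{\kappa\ell}=2\mu_0,\qquad T'=T-2\delta .
$$
Then $e^{2\kappa\delta}\le2$, and $\delta/T_0\in(0,1)$ depends only on $\eps$. If $T'<\ell$, then $e^{\kappa T}\le4\mu_0$, and the conclusion holds as soon as $C_1\ge4\mu_0$. We thus assume that $T'\ge\ell$.

\medskip
\noindent{\it Step 1:} A subharmonic function. For $\Re z>-\delta$, let $F(z)\in L^2(\delta,2\delta;\mU)$ be the function $\sigma\mapsto Be^{-(z+\sigma)A}x$. Since $F$ is holomorphic, $w=\ln\|F\|$ is subharmonic. The assumption $\cH_T(x)\le1$ gives
\be\label{w1}
w(t)\le0\quad\mbox{ for } 0\le t\le T'.
\ee
By the spectral theorem, $\|Be^{-\sigma A}\|\le C(1+\delta^{-m})$ for $\sigma\ge\delta$. Hence
\be\label{w2}
w(t+iy)\le\phi(t)+E_1\quad\mbox{ for } t\ge0,\ y\in\mR,\quad\mbox{ where } E_1=\ln^+\big(C\sqrt\delta(1+\delta^{-m})\big).
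\ee
Apply the Schr\"odinger inequality on $(-T_0/2,T_0/2)$ to $e^{-(t+\sigma)A}x$ and integrate in $\sigma\in(\delta,2\delta)$. This yields
$$
\delta\|e^{-(t+2\delta)A}x\|^2\le K_S(T_0)^2\int_{-T_0/2}^{T_0/2}\|F(t+iy)\|^2\,dy .
$$
With $E_2=\ln^+K_S(T_0)+\frac12\ln(T_0/\delta)$, we obtain
\be\label{w3}
\ln\|e^{-(t+2\delta)A}x\|\le E_2+\max_{|y|\le T_0/2}w(t+iy)\quad\mbox{ for } t\ge0 .
\ee

\medskip
\noindent{\it Step 2:} The maximum principle. Set
$$
E=(E_1+E_2)/\eps\quad\mbox{ and }\quad \psi(t)=\phi(0)e^{-\kappa t}+\phi(T')e^{-\kappa(T'-t)} .
$$
Let $\mu$ be the smallest number in $[1,\infty)$ such that
\be\label{def-mu}
\phi\le E+\mu\psi\quad\mbox{ on }[0,T'].
\ee
We claim that $\mu\le\mu_0$. Let $h=\pi/(2\kappa)$. On the rectangle $[0,T']\times[0,h]$, consider the harmonic function
$$
V(t+iy)=E_1+Ey/h+\psi(t)\big(\mu\sin\kappa y+\cos\kappa y\big).
$$
On the bottom side, $V\ge0\ge w$ by \eqref{w1}. On the top side, $V=E_1+E+\mu\psi\ge w$ by \eqref{w2} and \eqref{def-mu}. On the vertical sides, $\psi\ge\phi$ and $\mu\sin\kappa y+\cos\kappa y\ge1$, so that $V\ge w$ by \eqref{w2}. Therefore $w\le V$ in the rectangle. The same argument gives $w(t-iy)\le V(t+iy)$.

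For $0\le y\le T_0/2$, we have $y/h\le1-\eps$ and $\sin\kappa y\le q$. Thus \eqref{w3} implies, for $0\le t\le T'$,
$$
\phi(t+2\delta)\le E_1+E_2+(1-\eps)E+(q\mu+1)\psi(t)\le E+(\sqrt q\,\mu+2)\,\psi(t+2\delta).
$$
In the last inequality we used $\psi(t)\le e^{2\kappa\delta}\psi(t+2\delta)$. For $0\le t\le2\delta$, we also have $\phi(t)\le\phi(0)\le2\psi(t)$. So \eqref{def-mu} holds with $\sqrt q\,\mu+2$ in place of $\mu$. By minimality, $\mu\le\sqrt q\,\mu+2$, which is the claim.

\medskip
\noindent{\it Step 3:} Conclusion. By \eqref{def-mu} at $t=T'-\ell$,
$$
\phi(T')\le\phi(T'-\ell)\le E+2\mu_0^2e^{-\kappa T'}\phi(0)+\tfrac12\phi(T').
$$
It follows that $\phi(T)\le\phi(T')\le2E+8\mu_0^2e^{-\kappa T}\phi(0)$. Since $E\le C(1+\ln^+K_S(T_0)+|\ln T_0|)$, the lemma is proved.
\end{proof}

\subsection{Proof of part $a)$ of Theorem \ref{thm-main}}

For a fixed unit vector $x\in\cD$, we have $\cS_T(x)\le C\sqrt T$. Hence $K_S(T)\ge cT^{-1/2}$, and so $T_S(r)\ge c^2e^{-2r}$. Also, \eqref{loglog} and monotonicity imply that $K_S(T)$ is finite for all $T>0$. Thus $T_S(r)\to0$ as $r\to\infty$.

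Let $0<\eps<1/2$ and let $C_1$ be given by Lemma \ref{lem-key}. Choose $Q\ge2$ such that $\ln(2QC_1)\le(1+\eps)\ln Q$. For large $r$ and $j\ge1$, set
$$
r_j=Q^jr,\qquad T_j=(1+\eps)T_S(r_j),\qquad \ell_j=\frac{T_j\ln(2QC_1)}{(1-\eps)\pi}.
$$
Then $K_S(T_j)\le e^{r_j}$ and $1+\ln^+K_S(T_j)+|\ln T_j|\le4r_j$. As $T_S$ is nonincreasing,
\be\label{total-time}
T:=\sum_{j\ge1}\ell_j\le\frac{(1+\eps)^2}{(1-\eps)\pi}\sum_{j\ge1}T_S(r_j)\ln Q\le\frac{(1+\eps)^2}{(1-\eps)\pi}\int_r^\infty T_S(\rho)\,\frac{d\rho}\rho .
\ee

Let $x\in\cD$ satisfy $\cH_T(x)\le1$, and set $\phi(t)=\ln^+\|e^{-tA}x\|$. Fix $J\ge1$ and put $t_j=\sum_{j<i\le J}\ell_i$, so that $0=t_J<\dots<t_0<T$. Apply Lemma \ref{lem-key} to $e^{-t_jA}x$, with $(T_j,\ell_j)$ in place of $(T_0,T)$. We get
$$
\phi(t_{j-1})\le4C_1r_j+\frac{\phi(t_j)}{2Q}\quad\mbox{ for }1\le j\le J .
$$
Consequently,
$$
\phi(T)\le\phi(t_0)\le4C_1\sum_{j=1}^J\frac{Q^jr}{(2Q)^{j-1}}+\frac{\phi(0)}{(2Q)^J}\le8C_1Qr+\frac{\phi(0)}{(2Q)^J}.
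$$
Letting $J\to\infty$ and using homogeneity, we obtain $K_H(T)\le e^{8C_1Qr}$. Together with \eqref{total-time}, this is \eqref{transfer} after a change of $\eps$. By \eqref{fubini}, the right-hand side of \eqref{transfer} is finite for large $r$, and hence tends to $0$. So $K_H(T)$ is finite for all $T>0$. \qed

\subsection{Proof of part $b)$ of Theorem \ref{thm-main}}

It suffices to consider $\kappa=(1-\eps)\pi/T_0$ with $0<\eps<1/2$. Normalize $x\ne0$ by $\cH_T(x)+\exp(-e^{\kappa T})\|x\|=1$. Then $\cH_T(x)\le1$ and $\ln^+\|x\|\le e^{\kappa T}$. Lemma \ref{lem-key} bounds $\|e^{-TA}x\|$ by a constant independent of $T$ and $x$, which is \eqref{double-exp}. \qed

\section{Optimality for one-dimensional boundary controls}\label{sec-opt}

\subsection{Preliminaries}

The function $p(\sigma)=1-\sin\sigma/\sigma$ satisfies
\be\label{p}
\tfrac17\min\{\sigma^2,1\}\le p(\sigma)\le\min\{\sigma^2/6,\,2\}\quad\mbox{ for }\sigma\in\mR .
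\ee
For $\delta>0$ and $\lambda_*\in\mR$, the function $\lambda\mapsto p(\delta(\lambda-\lambda_*))$ is the Fourier transform of a measure of total variation $2$ supported in $[-\delta,\delta]$. If $F$ is a product of at most $n$ such factors, then for every pair $(A,B)$,
\be\label{filter}
\cS_T(F(A)x)\le2^n\|Be^{itA}x\|_{L^2(-n\delta,T+n\delta;\,\mU)}\quad\mbox{ for } x\in\cD .
\ee

In the rest of this section, we consider \eqref{model} with $\lambda_n=\gamma_1+\dots+\gamma_n$, where $(\gamma_n)$ is positive and nondecreasing. Then $n\gamma_1\le\lambda_n\le n\gamma_n$, and $B$ is bounded on $\cD(A^2)$. We sometimes assume that
\be\label{doubling}
\gamma_{2n}\le D\gamma_n\quad\mbox{ for } n\ge1.
\ee
At least half of the integers in $(k,j]$ are not smaller than $j/2$. So \eqref{doubling} implies, with $\lambda_0=0$ and $\nu=\log_2D$,
\be\label{gaps}
\lambda_j-\lambda_k\ge\frac{(j-k)\gamma_j}{2D}\ \mbox{ for }0\le k<j,\qquad \gamma_k\ge\frac{\gamma_n}{D}\Big(\frac kn\Big)^\nu\ \mbox{ for }1\le k\le n .
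\ee

\begin{lemma}\label{lem-S} Let $0<\eps<1$. For large $n$,
$$
\ln K_S\big(2\pi(1+\eps)/\gamma_n\big)\le Cn\ln(n\gamma_n).
$$
Under \eqref{doubling}, the right-hand side can be replaced by $C_2n$, where $C_2\ge1$ depends only on $\eps$ and $D$.
\end{lemma}

\begin{proof} Set $T=2\pi(1+\eps/2)/\gamma_n$ and $\delta=\eps\pi/(2n\gamma_n)$, so that $T+2n\delta=2\pi(1+\eps)/\gamma_n$. Write $Be^{itA}x=\sum_kc_ke^{i\lambda_kt}$, and note that $\|x\|^2\le\sum_k|c_k|^2$. Let $O$ be the norm of this sum in $L^2(-n\delta,T+n\delta)$. Ingham's inequalities \cite{Ingham} give, with $C$ depending only on $\eps$,
\be\label{ingham}
\frac TC\sum_{k>n}|d_k|^2\le\int_0^T\Big|\sum_{k>n}d_ke^{i\lambda_kt}\Big|^2dt\le CT\sum_{k>n}|d_k|^2 .
\ee
For $j\ge1$, set
$$
F_j(\lambda)=\prod_{1\le k\le n,\ k\ne j}p\big(\delta(\lambda-\lambda_k)\big),\qquad\mbox{ and let }\quad b=\min\Big\{1,\inf_jF_j(\lambda_j)\Big\}.
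$$
The functions $F_j$ with $j>n$ all coincide, and they vanish at $\lambda_1,\dots,\lambda_n$. By \eqref{filter} and \eqref{ingham},
$$
X:=\Big(\sum_{k>n}|c_k|^2\Big)^{1/2}\le C2^nb^{-1}T^{-1/2}O .
$$
Using $F_j$ with $j\le n$, we get in the same way $b|c_j|\le2^nT^{-1/2}O+C2^nX$. Thus
$$
K_S(T+2n\delta)\le Cn4^nb^{-2}T^{-1/2}.
$$
By \eqref{p}, $b\ge(\delta^2\gamma_1^2/7)^n$ for large $n$, and the first assertion follows.

Assume now \eqref{doubling}. Then $T^{-1/2}\le e^n$ for large $n$. By \eqref{gaps}, for $k\le n$ and $j\ne k$,
$$
\min\{1,\delta|\lambda_j-\lambda_k|\}\ge c\,\frac{\min\{|j-k|,n\}}n\Big(\frac kn\Big)^\nu,
$$
where $c>0$ depends only on $\eps$ and $D$. The product of $\min\{|j-k|,n\}/n$ over $k\le n$, $k\ne j$, is at least $n!/n^n$ if $j>n$. If $j\le n$, it equals $(j-1)!(n-j)!/n^{n-1}\ge2^{-n}n!/n^n$. Since $n!/n^n\ge e^{-n}$, we deduce from \eqref{p} that $b\ge e^{-Cn}$. This gives the second assertion.
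\end{proof}

For the heat equation we use the classical M\"untz formula \cite[Chapter 4]{BE95}. For any increasing positive sequence $(\lambda_k)$, the distance in $L^2(0,\infty)$ from $e^{-\lambda_nt}$ to the span of $\{e^{-\lambda_kt};\ n<k\le N\}$ is
\be\label{muntz}
\frac1{\sqrt{2\lambda_n}}\prod_{n<k\le N}\frac{\lambda_k-\lambda_n}{\lambda_k+\lambda_n}\le\frac1{\sqrt{2\lambda_n}}\exp\Big(-2\lambda_n\sum_{n<k\le N}\frac1{\lambda_k}\Big).
\ee
Choose $x=\varphi_n+\sum_{n<k\le N}x_k\varphi_k$ such that $Be^{-tA}x/B\varphi_n$ realizes this distance. Since $\|e^{-TA}x\|\ge e^{-\lambda_nT}$ and $|B\varphi_n|=\sqrt2\pi n$, letting $N\to\infty$ gives
\be\label{heat-lower}
K_H(T)\ge\frac{\sqrt{\lambda_n}}{\pi n}\,e^{\lambda_n(2\Sigma_n-T)},\qquad\mbox{ where }\Sigma_n=\sum_{k>n}\frac1{\lambda_k}\in(0,+\infty].
\ee

\subsection{Proof of Theorem \ref{thm-opt}}

\noindent{\it Part $a)$.} For $r\ge1$, let $\theta(r)=\sup\{T\in(0,1];\ K(T)>e^r\}$. This function is nonincreasing, $\theta(r)\ge1/r$, and $\int_1^\infty\theta(\rho)\,d\rho/\rho=\int_0^1\ln\ln K=+\infty$. Take $\gamma_n=3\pi/\theta((n+1)^2)$. Then $\gamma_n\le3\pi(n+1)^2$, and Lemma \ref{lem-S} with $\eps=1/2$ gives
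$$
\ln K_S\big(\theta((n+1)^2)\big)\le n^2\quad\mbox{ for large } n.
$$
Given a small $T$, choose $n$ with $n^2\le\ln K(T)<(n+1)^2$. Then $\theta((n+1)^2)\le T$, so that $K_S(T)\le e^{n^2}\le K(T)$. On the other hand,
$$
\sum_n\frac1{\lambda_n}\ge\sum_n\frac{\theta((n+1)^2)}{3\pi n}=+\infty,
$$
and $K_H\equiv+\infty$ by \eqref{heat-lower}.

\medskip
\noindent{\it Part $b)$.} We may assume that $\eps<1$. Let $D=\sup_r\theta(r)/\theta(2r)$ and let $C_2$ be given by Lemma \ref{lem-S}. The sequence $\gamma_n=2\pi(1+\eps)/\theta(C_2(n+1))$ satisfies \eqref{doubling}. If $n$ is large and $C_2n\le r<C_2(n+1)$, then $T_S(r)\le\theta(C_2(n+1))\le\theta(r)$. Next, by $\lambda_k\le k\gamma_k$ and \eqref{gaps}, $\Sigma_n$ is finite and
$$
\Sigma_n\ge\frac1{2\pi(1+\eps)}\int_{C_2(n+2)}^\infty\theta(\rho)\,\frac{d\rho}\rho,\qquad \lambda_n\Sigma_n\ge\frac{n\lambda_n}{\lambda_{2n}}\ge\frac n{4D^2}.
$$
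By \eqref{heat-lower}, $\ln K_H(2(1-\eps)\Sigma_n)>\eps n/(4D^2)$ for large $n$. Hence $T_H(r)\ge2(1-\eps)\Sigma_n$ with $n=\lceil4D^2r/\eps\rceil$. The assertion follows after a change of $\eps$.

\medskip
\noindent{\it Part $c)$.} Parseval's identity gives $K_S(2)<+\infty$. Let $x$ be the vector chosen after \eqref{muntz}, with $n=1$. The product in \eqref{muntz} equals $2/(N(N+1))$. Thus $\cH_T(x)\le CN^{-2}$ for all $T$, while $\|e^{-TA}x\|\ge e^{-\pi T}$. The function $Be^{-tA}x$ is a polynomial of degree at most $N$ in $e^{-\pi t}$, and this polynomial is bounded in $L^2(0,1)$ uniformly in $N$. Its coefficients are therefore at most $e^{CN}$, and so is $\|x\|$. Take $N=\lceil e^{\kappa'T}\rceil$ with $\pi/2<\kappa'<\kappa$. Then the right-hand side of \eqref{double-exp} is $o(e^{-\pi T})$ as $T\to\infty$, so \eqref{double-exp} fails. \qed

\section{The resolvent test}\label{sec-res}

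\subsection{Preliminaries}

The following lemma combines estimates at high and low frequencies. It is used again in Section \ref{sec-man}.

\begin{lemma}\label{lem-glue} Let $T,\Lambda>0$, $r\ge\max\{1,T\Lambda\}$, and $0<\eps\le1$. Assume that, for all $x\in\cD$,
\begin{align}
\|x\|&\le e^r\big(\cS_T(x)+\|\one_{A\le\Lambda}x\|\big),\label{HF}\\
\|x\|&\le e^r\big(\cS_T(x)+\|\one_{A>2\Lambda}x\|\big).\label{LF}
\end{align}
Then $\ln K_S((1+\eps)T)\le Cr\ln\big(2r/(T\Lambda)\big)$, where $C$ depends only on $\eps$.
\end{lemma}

\begin{proof} Set $n=\lceil4r/\eps\rceil$, $\delta=\eps T/(2n)$, and $\sigma=\delta\Lambda\le1/8$. Let $O$ be the norm of $Be^{itA}x$ in $L^2(-n\delta,T+n\delta;\mU)$. Apply \eqref{HF} to $p(\delta A)^nx$. By \eqref{p} and \eqref{filter},
$$
(4\sigma^2/7)^n\|\one_{A>2\Lambda}x\|\le e^r\big(2^nO+(\sigma^2/6)^n\|x\|\big).
$$
Inserting this in \eqref{LF}, we obtain
$$
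\|x\|\le\big(e^r+e^{2r}(4/\sigma^2)^n\big)O+e^{2r}3^{-n}\|x\| .
$$
As $e^{2r}3^{-n}\le1/2$ and $1/\sigma\le10r/(\eps^2T\Lambda)$, the conclusion follows.
\end{proof}

\subsection{Proof of part $a)$ of Theorem \ref{thm-res}}

Replacing $M$ by $\max\{M,(1+\lambda)^{-1}\}$, we may assume that $M(\lambda)\ge(1+\lambda)^{-1}$. Set $\tB x=(Bx,BAx,\dots,BA^kx)\in\mU^{k+1}$. A tilde marks the quantities associated with $(A,\tB)$. Below, $\Lambda\ge3$ is large, and the constants do not depend on $\Lambda$.

\medskip
\noindent{\it Step 1:} High frequencies. Fix $\chi\in C_c^\infty(0,1)$ with $\|\chi\|_{L^2}=1$, and let $c_1=\|\chi'\|_{L^2}\ge\pi$. Suppose that, on a spectral subspace of $A$, \eqref{hautus} holds for all $\lambda\in\mR$ with a constant $M_0$ in place of $M(\lambda)$. For $x\in\cD$ in this subspace, apply that inequality to the Fourier transform of $\chi(t/T)e^{itA}x$ at $\lambda$, and integrate in $\lambda$. Plancherel's theorem gives
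\be\label{plancherel}
T\|x\|^2\le M_0^2c_1^2T^{-1}\|x\|^2+C(1+T^{-2k})\,\tS_T(x)^2 .
\ee
The first term on the right is absorbed when $T=2c_1M_0$.

On the whole space we can take $M_0=M(0)$, because $\|Ax\|\le\|(A-\lambda)x\|$ for $\lambda<0$. Hence
\be\label{T1}
\|x\|\le C\tS_{T_1}(x)\quad\mbox{ for } x\in\cD,\quad\mbox{ with } T_1=2c_1M(0).
\ee
On the range of $\one_{A>\Lambda}$ we can take $M_0=M(\Lambda/3)$. Indeed, for $\lambda<\Lambda/3$ one has $\|x\|\le\frac3{2\Lambda}\|(A-\lambda)x\|$ there, and $\frac3{2\Lambda}\le M(\Lambda/3)$. From now on,
$$
T=2c_1M(\Lambda/3)\in[1/\Lambda,T_1].
$$
By \eqref{plancherel}, $\|x\|\le\Lambda^C\tS_T(x)$ on this range. Since $\|\tB\one_{A\le\Lambda}\|\le\Lambda^C$, we deduce that
\be\label{res-HF}
\|x\|\le\Lambda^C\big(\tS_T(x)+\|\one_{A\le\Lambda}x\|\big)\quad\mbox{ for } x\in\cD .
\ee

\medskip
\noindent{\it Step 2:} Low frequencies. Let $x=\one_{A\le2\Lambda}x$. Let $f(t)=\tB e^{itA}x$, and let $f_n$ be its Taylor polynomial of degree $n-1$ at $0$. Then
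$$
\|f(t)-f_n(t)\|\le\Lambda^C\frac{(2\Lambda t)^n}{n!}\|x\|\quad\mbox{ for } t\ge0 .
$$
The inequalities of Chebyshev and Nikolskii for polynomials give $\|f_n\|_{L^2(0,T_1)}\le(8T_1/T)^n\|f_n\|_{L^2(0,T)}$. Therefore
$$
\tS_{T_1}(x)\le(8T_1/T)^n\,\tS_T(x)+\Lambda^C\frac{(16\Lambda T_1)^n}{n!}\|x\| .
$$
With $n=\lceil100\Lambda T_1\rceil$, the last term is at most $\Lambda^C2^{-n}\|x\|$. By \eqref{T1}, for large $\Lambda$,
\be\label{res-low}
\|x\|\le e^{C\Lambda\ln\Lambda}\,\tS_T(x)\quad\mbox{ if } x=\one_{A\le2\Lambda}x .
\ee
Let $\rho\in C_c^\infty(0,1/2)$ be nonnegative with integral $1$, and set $g(\lambda)=\int\rho(\sigma)e^{i\sigma\lambda/\Lambda}d\sigma$. Then $|g|\ge1/2$ on $[0,2\Lambda]$, $\|\tB g(A)\|\le\Lambda^C$, and $\tS_T(g(A)x)\le\tS_{2T}(x)$. For any $x\in\cD$, we apply \eqref{res-low} to $g(A)x-g(A)\one_{A>2\Lambda}x$ and obtain
\be\label{res-LF}
\|x\|\le e^{C\Lambda\ln\Lambda}\big(\tS_{2T}(x)+\|\one_{A>2\Lambda}x\|\big).
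\ee

\medskip
\noindent{\it Step 3:} Conclusion. By \eqref{res-HF} and \eqref{res-LF}, Lemma \ref{lem-glue} applies to $(A,\tB)$ with the time $2T$, $r=C\Lambda\ln\Lambda$, and $\eps=1$. It gives $\ln\widetilde K_S(4T)\le\Lambda^2$, that is,
$$
\widetilde T_S(\Lambda^2)\le8c_1M(\Lambda/3)\quad\mbox{ for large }\Lambda.
$$
By \eqref{fubini} and the assumption on $M$, the pair $(A,\tB)$ satisfies \eqref{loglog}. So $\widetilde K_H$ is finite everywhere, by Theorem \ref{thm-main}.

It remains to return to $B$. Let now $T>0$ be arbitrary, let $\rho\in C_c^\infty(0,T)$ be nonnegative with integral $1$, and set $x'=\int\rho(\sigma)e^{-\sigma A}x\,d\sigma$. Since $BA^je^{-tA}x'=\int\rho^{(j)}(\sigma)Be^{-(t+\sigma)A}x\,d\sigma$, we have
$$
\|e^{-2TA}x\|\le\|e^{-TA}x'\|\le\widetilde K_H(T)\,\widetilde{\cH}_T(x')\le C_T\,\cH_{2T}(x).
$$
Hence $K_H(2T)<+\infty$. \qed

\subsection{Proof of part $b)$ of Theorem \ref{thm-res}}

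Let $h\ge M(0)$ be large, and define $\lambda_n$ by $\int_0^{\lambda_n}M(2\lambda)\,d\lambda=hn$. On $\ell^2$, take $A=\operatorname{diag}(\lambda_n)$ and $Bx=\sum_nx_n$. Since $\lambda_n\ge hn/M(0)$, $B$ is bounded on $\cD(A)$. Moreover,
$$
\sum_n\frac1{\lambda_n}\ge\frac1h\int_{\lambda_1}^\infty M(2\lambda)\,\frac{d\lambda}\lambda=+\infty,
$$
so $K_H\equiv+\infty$ by \eqref{muntz}.

Fix $\lambda\ge0$. The eigenvalues in $[\lambda/2,\infty)$ are separated by at least $h/M(\lambda)$. Let $\lambda_n$ be one of them which is closest to $\lambda$. There are at most $M(0)\lambda/(2h)$ eigenvalues below $\lambda/2$. There are none unless $\lambda\ge1$, in which case $1/\lambda\le2M(\lambda)^2$. Hence
$$
\sigma^2:=\sum_{j\ne n}\frac1{|\lambda_j-\lambda|^2}\le\Big(\frac{\pi^2}{h^2}+\frac{4M(0)}h\Big)M(\lambda)^2\le\frac{M(\lambda)^2}3
$$
for large $h$. We have $\sum_{j\ne n}|x_j|^2\le\sigma^2\|(A-\lambda)x\|^2$ and $|x_n|\le|Bx|+\sigma\|(A-\lambda)x\|$. Thus $\|x\|^2\le3\sigma^2\|(A-\lambda)x\|^2+2|Bx|^2$, and \eqref{hautus} holds with $k=0$. \qed

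\section{The cost of fast controls on compact manifolds}\label{sec-man}

In this section we are in the setting of Theorem \ref{thm-man}. The spectral inequality of Lebeau and Robbiano \cite{LR95}, in the form given in \cite{JL99,LZ98}, states that $\|x\|\le Ce^{CN}\|\one_\omega x\|$ whenever $x=\one_{P\le N}x$. Hence, for some $C_0>0$,
\be\label{spectral}
\|x\|\le e^{C_0N}\big(\|Bx\|+\|\one_{P>N}x\|\big)\quad\mbox{ for } x\in L^2(\Omega),\ N\ge1 .
\ee
By \eqref{symbol}, $\Phi$ has polynomial growth, $\Phi'(\xi)\sim\alpha\Phi(\xi)/\xi$, and $\Phi(Q\xi)\sim Q^\alpha\Phi(\xi)$ as $\xi\to+\infty$, locally uniformly in $Q>0$. Since $B$ is bounded, the observability inequalities extend to all of $L^2(\Omega)$.

\subsection{Upper bound on the cost of fast controls for the Schr\"odinger equation}

\begin{proposition}\label{pro-S} Assume that $\alpha\ge1$, that $\Phi$ is convex near infinity, and that \eqref{half-wave} holds. For $0<\eps<1$, there exists $C>0$ such that, for large $N$,
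$$
T_S(CN)\le(1+\eps)^2\,T_0/\Phi'(N).
$$
\end{proposition}

\begin{proof} Set $T=T_0/\Phi'(N)$ and $c_0=1/(4T_0K_0^2)$. Let $\psi\in C_c^\infty(0,1+\eps)$ take values in $[0,1]$ and be equal to $1$ on an interval of length $1$. Define
$$
\cQ(x,x')=\frac1T\int\psi(t/T)\langle Be^{itA}x,Be^{itA}x'\rangle\,dt,\qquad \cQ(x)=\cQ(x,x)\le2\|x\|^2 .
$$
Let $w>0$ and an integer $q\ge2$ be fixed. They are chosen below, independently of $N$.

\medskip
\noindent{\it Step 1:} One spectral window. Let $x$ have its $P$-spectrum in $[\mu,\mu+qw]$ with $\mu\ge N$, and set $v=\Phi'(\mu)$. For $0\le t\le T_0/v$,
$$
\big\|e^{itA}x-e^{it(\Phi(\mu)-v\mu)}e^{itvP}x\big\|\le T_0\,qw\Big(\frac{\Phi'(\mu+qw)}{\Phi'(\mu)}-1\Big)\|x\|=o(1)\|x\|
$$
as $N\to\infty$, uniformly in $\mu$. By \eqref{half-wave}, for large $N$ the mean of $\|Be^{itA}x\|^2$ over $(0,T_0/v)$ is at least $2c_0\|x\|^2$. By the group property, the same is true on every interval of length $T_0/v$. Since $T_0/v\le T$, disjoint intervals of this length cover at least half of an interval of length $T$. Hence $\cQ(x)\ge c_0\|x\|^2$.

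\medskip
\noindent{\it Step 2:} High frequencies. Let $x=\one_{P>N}x$. Cut $(N,\infty)$ into consecutive intervals of length $w$, and number them. For one residue class modulo $q$, the part $x^0$ of $x$ with $P$-spectrum in the intervals of this class satisfies $\|x^0\|^2\le\|x\|^2/q$. Write $x-x^0=\sum_jx_j$, where the $x_j$ correspond to the successive groups of remaining intervals. Step 1 applies to each $x_j$.

For $j\ne k$, the function $\langle Be^{itA}x_j,Be^{itA}x_k\rangle$ is a finite exponential sum, bounded on $\mR$ by $\|x_j\|\|x_k\|$. By convexity, its frequencies have modulus at least $D_{jk}=\Phi'(N)w|j-k|$. By Bohr's inequality \cite{Bohr}, passing to the primitive without constant term multiplies the supremum norm of such a sum by at most $\pi/(2D_{jk})$. Two integrations by parts give
$$
|\cQ(x_j,x_k)|\le\|\psi''\|_{L^1}\Big(\frac\pi{2T_0w|j-k|}\Big)^2\|x_j\|\|x_k\| .
$$
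If $w$ is large enough, it follows that $\cQ(x-x^0)\ge\frac12c_0\|x-x^0\|^2$. Also $\cQ(x^0)\le2\|x\|^2/q$. Choosing $q$ large, we get $\cQ(x)\ge c\|x\|^2$ with $c>0$ independent of $N$. Therefore, for all $x\in L^2(\Omega)$,
$$
\|x\|\le C\big(T^{-1/2}\cS_{(1+\eps)T}(x)+\|\one_{P\le N}x\|\big).
$$

\medskip
\noindent{\it Step 3:} Conclusion. Let $\Lambda=\Phi(N)$, so that $T\Lambda\sim T_0N/\alpha$. Step 2 gives \eqref{HF} with the time $(1+\eps)T$ and $r=CN$. Define $N'$ by $\Phi(N')=2\Lambda$; then $N'\le3N$ for large $N$. Applying \eqref{spectral} with $N'$ to $e^{itA}x$ and averaging in $t$, we obtain \eqref{LF} with $r=CN$ as well. Lemma \ref{lem-glue} now yields $\ln K_S((1+\eps)^2T)\le CN$.
\end{proof}

\begin{remark}\rm For $\Phi(\xi)=\xi^{2s}$ with $s>1/2$, Proposition \ref{pro-S} gives $\ln K_S(T)\le CT^{-1/(2s-1)}$ for small $T$, in any dimension, provided that \eqref{half-wave} holds.
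\end{remark}

\subsection{Solutions of the heat equation which remain bounded on $\omega$}\label{sec-sol}

Assume that $\alpha\le1$. For large $\lambda_*$, there exists an injective holomorphic function $\Xi$ near the half-plane $\Pi=\{\Re\lambda\ge\lambda_*\}$, positive and increasing on $[\lambda_*,\infty)$, such that
\be\label{Xi}
\Re\,\Phi(\Xi(\lambda))\ge0\ \mbox{ on }\Pi,\qquad\mbox{ and }\qquad \Xi(\lambda)\sim\frac{\lambda}{|\lambda|}\Xi(|\lambda|),\quad \frac{\lambda\Xi'(\lambda)}{\Xi(\lambda)}\to1\ \mbox{ as }|\lambda|\to\infty .
\ee
If $\alpha<1$, we take $\Xi(\lambda)=\lambda$, since $|\arg\Phi|\le\alpha\pi/2+o(1)$ on $\Pi$ by \eqref{symbol}. If $\alpha=1$, we take $\Xi=\Phi^{-1}$, which exists for the following reason. The function $G(\zeta)=\ln\Phi(e^\zeta)$ satisfies $G'\to1$ as $\Re\zeta\to+\infty$ in the strip $|\Im\zeta|<\vartheta$. So $\Re G'>0$ on a half-strip, and $G$ is injective on this convex set. As $\sigma\to+\infty$, we have $G(\sigma+\zeta)-G(\sigma)\to\zeta$ uniformly in $|\zeta|<\vartheta$. By Rouch\'e's theorem, $G$ takes each value $G(\sigma)+i\beta$ with $|\beta|\le\pi/2$ at a point $\sigma+i\beta+o(1)$. This gives \eqref{Xi}.

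By injectivity and symmetry, $\Xi$ is real only on the real axis. The function $\eta(y)=\Im\,\Xi(\lambda_*+iy)$ is thus positive for $y>0$, and $\eta(y)\sim\Xi(y)$ as $y\to\infty$. When $\alpha=1$, Fubini's theorem gives
\be\label{tail}
\int_Y^\infty\frac{\Xi(y)}{y^2}\,dy\ge\int_{\Xi(Y)}^\infty\frac{d\xi}{\Phi(\xi)}\quad\mbox{ for } Y\ge\lambda_* .
\ee
We choose $\lambda_*$ so that $\xi_0=\Xi(\lambda_*)$ is not an eigenvalue of $P$. Let $(e_k)$ be an orthonormal basis of $L^2(\Omega)$ with $Pe_k=\mu_ke_k$. For $0<d<L$ and $R>0$, set
$$
h_R(\lambda)=\frac1{(1+z)^3}\exp\left(\frac{2d}\pi\int_0^R\frac{z\,\eta(y)}{z^2+y^2}\,dy\right),\qquad z=\lambda-\lambda_*,\quad\Re z>0 .
$$

\begin{lemma}\label{lem-sol} Let $g\in L^2(\Omega)$ have norm $1$ and be supported at distance at least $d$ from $\omega$. Set
$$
x_R=\sum_{\mu_k>\xi_0}h_R\big(\Xi^{-1}(\mu_k)\big)\langle g,e_k\rangle e_k .
$$
Then $\|Be^{-tA}x_R\|\le C$ for $t\ge0$, with $C$ independent of $t$, $R$, and $g$.
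\end{lemma}

\begin{proof} The real part of the exponent in $h_R$ is the Poisson integral of $d\,\eta(|y|)\one_{|y|<R}$. Hence $(1+z)^3h_R$ is bounded in the half-plane, and the boundary values of $h_R$ satisfy
\be\label{hR}
|h_R(\lambda_*+iy)|\le(1+y^2)^{-3/2}e^{d\,\eta(|y|)}\quad\mbox{ for a.e. } y\in\mR .
\ee
For an eigenvalue $\mu$ of $P$, the function $2\Xi\Xi'/(\Xi^2-\mu^2)$ has no pole in $\Pi$ if $\mu<\xi_0$. If $\mu>\xi_0$, it has a single pole, at $\Xi^{-1}(\mu)$, with residue $1$. By \eqref{Xi}, $|e^{-t\Phi(\Xi)}|\le1$ on $\Pi$. Cauchy's formula, applied to each component, gives
\be\label{contour}
e^{-tA}x_R=\frac1{2\pi i}\int_{\partial\Pi}h_R\,e^{-t\Phi(\Xi)}\,2\Xi\,(\Xi^2-P^2)^{-1}g\ \Xi'\,d\lambda,
\ee
where $\partial\Pi$ is oriented downwards. For $\Im\xi>0$,
$$
2\xi(\xi^2-P^2)^{-1}=-2i\int_0^\infty e^{i\sigma\xi}\cos(\sigma P)\,d\sigma .
$$
By the finite speed of propagation of waves, $B\cos(\sigma P)g=0$ for $|\sigma|<d$. Using also the oddness in $\xi$, we obtain
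$$
\|2\xi B(\xi^2-P^2)^{-1}g\|\le2e^{-d|\Im\xi|}/|\Im\xi|\quad\mbox{ for }\Im\xi\ne0 .
$$
Apply $B$ to \eqref{contour}. For $|\Im\lambda|\ge1$, this exponential cancels the one in \eqref{hR}, and $|\Xi'|/|\Im\Xi|$ is bounded by \eqref{Xi}. For $|\Im\lambda|\le1$, the resolvent is bounded because $\xi_0$ is not an eigenvalue. The integrand is thus at most $C(1+|\Im\lambda|)^{-3}$, and the lemma follows.
\end{proof}

We use the lemma with the following functions. Choose an interior point of $\Omega$ at distance greater than $d$ from $\omega$, and local coordinates centered there. For large $N$, let $g_N$ be the function $\chi(N\,\cdot)$ normalized in $L^2(\Omega)$, where $\chi\ne0$ is smooth and compactly supported. Then $\|Pg_N\|\ge cN$ and $\|P^2g_N\|\le CN^2$. For every $Q_0>1$,
$$
c^2N^2\le\|Pg_N\|^2\le Q_0^{-2}N^2+Q_0^2N^2\|\one_{N/Q_0\le P\le Q_0N}\,g_N\|^2+C^2Q_0^{-2}N^2 .
$$
So there are constants $Q_0>1$ and $c'>0$ such that, for large $N$,
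\be\label{mass}
\|\one_{N/Q_0\le P\le Q_0N}\,g_N\|\ge c' .
\ee

\subsection{Proof of part $a)$ of Theorem \ref{thm-man}}

Assume first that the integral diverges, so that $\alpha\le1$. Then $\int_1^\infty\eta(y)y^{-2}\,dy=+\infty$. This is clear for $\alpha<1$ and follows from \eqref{tail} for $\alpha=1$. Thus $h_R(\lambda)\to+\infty$ as $R\to\infty$, for each real $\lambda>\lambda_*$. Take $g=g_N$ with a fixed large $N>Q_0\xi_0$. By \eqref{mass}, $\|e^{-TA}x_R\|\to+\infty$ as $R\to\infty$, whereas $\cH_T(x_R)\le C\sqrt T$ by Lemma \ref{lem-sol}. Hence $K_H(T)=+\infty$.

Assume next that the integral converges. For large $N$ and $j\ge0$, set
$$
b=C_0+1,\qquad N_j=2^jN,\qquad \ell_j=6bN_j/\Phi(N_j),\qquad t_j=\sum_{i\ge j}\ell_i .
$$
Then $t_0\le12b\int_{N/2}^\infty d\xi/\Phi(\xi)$, which tends to $0$ as $N\to\infty$. There exists $t\in(t_j-\ell_j/2,t_j)$ with
$$
\|Be^{-tA}x\|\le(2/\ell_j)^{1/2}\cH_{t_0}(x)\le e^{N_j}\cH_{t_0}(x).
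$$
Apply \eqref{spectral} with $N_j$ to $e^{-tA}x$. With $a_j=\|e^{-t_jA}x\|$, we get $a_j\le e^{bN_j}\cH_{t_0}(x)+e^{-2bN_j}a_{j+1}$, that is,
$$
e^{-2bN_j}a_j-e^{-2bN_{j+1}}a_{j+1}\le e^{-bN_j}\cH_{t_0}(x).
$$
Summing over $j$ gives $K_H(t_0)<+\infty$. \qed

\subsection{Proof of part $b)$ of Theorem \ref{thm-man}}

Since $\alpha=1$, we have $I(r)-I(Qr)\sim r\ln Q/\Phi(r)$ as $r\to\infty$, for each $Q>1$. It follows that
\be\label{slow}
\Phi(r)I(r)/r\to+\infty\qquad\mbox{ and }\qquad I(Qr)\sim I(r)\ \mbox{ for each } Q>0 .
\ee

Let $T_0>T_\omega$ and $0<\eps<1$. Since $N\Phi'(N)\sim\Phi(N)$, Proposition \ref{pro-S} gives, for large $r$,
$$
\int_r^\infty T_S(\rho)\,\frac{d\rho}\rho\le(1+\eps)^2T_0\int_{r/C}^\infty\frac{dN}{N\Phi'(N)}\le(1+\eps)^3T_0\,I(r).
$$
The upper bound now follows from Theorem \ref{thm-main} and \eqref{slow}.

For the lower bound, let $0<b<2d/\pi$ with $d<L$, and set $T=bI(N)$, where $N$ is large. We use Lemma \ref{lem-sol} with $g=g_N$, together with \eqref{mass}, and let $R\to\infty$. This gives
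\be\label{KH-low}
K_H(T)\ge c\inf\big\{h_\infty(\lambda)e^{-T\lambda};\ \lambda=\Phi(\mu),\ N/Q_0\le\mu\le Q_0N\big\}.
\ee
Fix $Q>1$. For these $\lambda$ and $z=\lambda-\lambda_*$, we have by \eqref{tail} and \eqref{slow}, uniformly as $N\to\infty$,
$$
\int_0^\infty\frac{z\,\eta(y)}{z^2+y^2}\,dy\ge\frac{z}{1+Q^{-2}}\int_{Q\lambda}^\infty\frac{\eta(y)}{y^2}\,dy\ge\frac{1-o(1)}{1+Q^{-2}}\,\lambda\,I(N).
$$
Choose $Q$ such that $b(1+Q^{-2})<2d/\pi$. Since $\lambda$ is comparable to $\Phi(N)$, \eqref{KH-low} and \eqref{slow} yield
$$
\ln K_H(T)\ge c\,\Phi(N)I(N)-C\ln N>N\quad\mbox{ for large } N .
$$
Therefore $T_H(N)\ge bI(N)$ for large $N$. As $b$ can be taken arbitrarily close to $2L/\pi$, the lower bound is proved. \qed

\end{document}
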